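# A Short Proof of a Corrected Sandwich Guarantee for Social Influence Maximization in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhu, Zhu, Ghosh, Wu and Yuan stated a sandwich approximation guarantee for influence maximization in directed hypergraphs under the independent cascade (IC) model. We show that its lower-bound half, as printed, is false for every algorithm, because the auxiliary graph treats correlated edges as independent. We then give a short proof of the guarantee with the correlation restored, valid for every hypergraph and every budget. The proof also gives the printed inequality on every instance where the printed lower bound is valid. The key observation is that greedy selection on the non-submodular objective itself already meets the lower-bound guarantee. The results hold with probability $1-\delta$ for a polynomial-time version of the sandwich algorithm that uses a fixed number of samples in place of adaptive stopping rules. The only outside inequality used is the Chernoff bound.

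**Index Terms**—Influence maximization, independent cascade, hypergraph, greedy algorithm, sandwich approximation

## 1 Introduction

Influence maximization asks for $k$ seed users whose cascade reaches as many users as possible in expectation. To describe the influence of a crowd, Zhu et al. [1] allow hyperedges that act only when a whole set of users is active. Two seeds may then achieve together what neither achieves alone, so the expected spread $\sigma$ is not submodular.

Their algorithm builds two ordinary graphs $G_U$ and $G_L$, whose spreads $\sigma_U$ and $\sigma_L$ are meant to bound $\sigma$ from above and below. It computes seed sets $S_U$, $S_L$ and $S_A$ for $\sigma_U$, $\sigma_L$ and $\sigma$, and returns the one, $S$, with the best estimated spread. The main theorem [1, Theorem 5.2] asserts, implicitly on the event that the sampling succeeds, that

$$\sigma(S)\ \ge\ \max\left\{\frac{\sigma(S_U)}{\sigma_U(S_U)},\ \frac{\sigma_L(S_L^*)}{\sigma(S^*)}\right\}\frac{1-\epsilon}{1+\epsilon}\left(1-\frac1{\mathrm e}-\epsilon\right)\sigma(S^*), \tag{1}$$

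where $S^*$ and $S_L^*$ are optimal for $\sigma$ and $\sigma_L$.

**Inequality (1) cannot be proved exactly as printed.** On some instances its right side exceeds the optimum $\sigma(S^*)$. We prove its first half on all instances. We prove its second half on all instances after correcting $\sigma_L$, and without correction wherever $\sigma_L\le\sigma$ is true.

### 1.1 Related Works

Kempe et al. [2] introduced the live-edge description of the IC model and applied the greedy analysis of Nemhauser et al. [3]. We use both ideas. Hung et al. [4] studied the same hyperedge cascade and showed that a factor $n^{1-\gamma}$ is NP-hard to achieve for every $\gamma>0$. This explains why the guarantees depend on the instance.

The sandwich strategy is due to Lu et al. [5]. It optimizes the two bounds separately, and its guarantee does not use the greedy candidate $S_A$. Our lower bound counts only what a single seed achieves alone. That idea comes from Wang et al. [6] and Lin et al. [7], who apply it to other objectives and maximize the resulting bound as a separate problem. These are the closest earlier works. We have not found in the literature the observation that greedy on the original objective already meets this bound, although it is a small step from [3].

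For sampling, [1] relies on reverse influence sampling [8] and on a weighted version of D-SSA [9], whose guarantee it states without proof. Huang et al. [10] found errors in the original analysis of the algorithms of [9]. We instead reuse one fixed sample throughout, as in StaticGreedy [11]. Chen [12] recently corrected a different error in a sandwich analysis for influence minimization.

### 1.2 Contributions

1) We prove one greedy lemma for arbitrary random monotone maps (Lemma 3.1). It handles all three candidates and needs no submodularity.

2) We prove the upper bound by a single coupling (Theorem 4.1). We give a lower bound $\lambda$ that needs no auxiliary graph and dominates the corrected $\sigma_L$ (Theorem 4.2).

3) We show that the printed $\sigma_L$ can exceed the true optimum by a factor of order $\sqrt n$ (Theorem 4.3). This refutes Theorems 4.2 and 5.2 of [1] as stated.

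4) We prove the corrected guarantee, with probability $1-\delta$, for the sandwich algorithm with a fixed sample size (Theorem 5.1 and Corollary 5.1).

The lemma, the coupling and one Chernoff estimate replace the two time-step inductions, the submodularity theory, the weighted reverse sampling and the two stopping rules used in [1].

Section 2 fixes the model, and Section 3 proves the greedy lemma. Section 4 treats the bounds, Section 5 proves the main theorem, and Section 6 concludes. Table 1 lists the notation.

**TABLE 1. Frequently Used Notation**

| Notation | Description |
|---|---|
| $n$, $k$ | number of nodes and number of seeds |
| $R_g(S)$ | nodes activated by $S$ when $g$ is the set of live hyperedges |
| $\sigma$, $\sigma_U$, $\sigma_L$ | IC spreads in $G$, $G_U$, $G_L$ |
| $\tilde\sigma_L$ | spread in $G_L$ with the correlation restored |
| $\lambda$, $\lambda^*$ | single-seed lower bound and its maximum over $k$-sets |
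| $\hat f$ | sample average estimating $f$ |

## 2 Problem Formulation

### 2.1 Independent Cascade Model

Let $G=(V,E,P)$ be a directed hypergraph with $n=|V|$. A hyperedge $e=(H_e,v)$ has a nonempty head $H_e\subseteq V$, a tail $v\in V$ and a probability $P_e$. When all of $H_e$ has become active, $e$ makes one independent attempt to activate $v$, which succeeds with probability $P_e$.

Since no hyperedge is tried twice, the outcomes may be drawn in advance. A *sample* $g\subseteq E$ contains each $e$ independently with probability $P_e$, and its members are called *live*. The final active set $R_g(S)$ is the smallest superset of $S$ that contains the tail of every live hyperedge whose head it contains. The map $R_g$ is *monotone*: $S\subseteq T$ implies $R_g(S)\subseteq R_g(T)$.

### 2.2 Influence Maximization in Hypergraph

Given $1\le k\le n$, the problem is to maximize

$$\sigma(S)=\mathbb E\,|R_g(S)|\qquad\text{subject to } |S|\le k.$$

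Every objective in this paper is monotone, so we take optimal sets to have exactly $k$ nodes.

For a set function $f$, the procedure $\mathrm{Greedy}(f)$ starts from $S_0=\emptyset$. It forms $S_{i+1}$ by adding a node $v\in V\setminus S_i$ that maximizes $f(S_i\cup\{v\})$, and it returns $S_k$.

## 3 Properties of Influence Maximization in Hypergraph

Although $\sigma$ is not submodular, a new seed always adds at least those inactive nodes that it would activate alone. This is enough for the greedy analysis.

**Lemma 3.1.** *Let $R:2^V\to2^V$ be a random monotone map with any distribution. Put*

$$f(S)=\mathbb E\,|R(S)|,\qquad \ell(T)=\mathbb E\,\Big|\bigcup_{t\in T}R(\{t\})\Big|.$$

*Then $S_k=\mathrm{Greedy}(f)$ satisfies $f(S_k)\ge(1-1/\mathrm e)\,\ell(T)$ for every $k$-set $T\subseteq V$.*

**Proof.** The set $R(S_i\cup\{t\})$ contains both $R(S_i)$ and $R(\{t\})$. Hence, for $0\le i<k$,

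$$\Big|\bigcup_{t\in T}R(\{t\})\Big|-|R(S_i)|\ \le\ \sum_{t\in T}\big|R(\{t\})\setminus R(S_i)\big|\ \le\ \sum_{t\in T}\Big(|R(S_i\cup\{t\})|-|R(S_i)|\Big).$$

Take expectations and write $d_i=\ell(T)-f(S_i)$. Each of the $k$ terms on the right has expectation at most the greedy gain $f(S_{i+1})-f(S_i)=d_i-d_{i+1}$. Thus $d_{i+1}\le(1-1/k)d_i$, and so $d_k\le(1-1/k)^k\ell(T)\le\ell(T)/\mathrm e$. □

If $R(S)$ is the set of nodes of $V$ reachable from $S$ in an ordinary graph, possibly one with extra nodes, then $R(T)=\bigcup_{t\in T}R(\{t\})$. In that case $\ell=f$.

## 4 Lower Bound and Upper Bound

### 4.1 The Upper Bound

As in [1], the graph $G_U$ has node set $V$. Its edge $(u,v)$ has probability $1-\prod_e(1-P_e)$, where $e$ ranges over the hyperedges with tail $v$ and $u\in H_e$. Let $\sigma_U$ be its IC spread.

**Theorem 4.1.** *For all $S\subseteq V$, we have $\sigma(S)\le\sigma_U(S)$.*

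**Proof.** For each pair $(e,u)$ with $u\in H_e$, toss an independent coin with success probability $P_e$. Declare $(u,v)$ live if the coin $(e,u)$ succeeds for some $e$ with tail $v$. Different edges use disjoint sets of coins, so this is a sample of $G_U$.

Now fix a node $u_e\in H_e$ for each $e$, and declare $e$ live if the coin $(e,u_e)$ succeeds. This is a sample $g$ of $G$. Whenever $e=(H_e,v)$ is live, so is $(u_e,v)$. The set reachable from $S$ in the sample of $G_U$ therefore contains the tail of every live hyperedge whose head it contains. Hence it contains $R_g(S)$. □

### 4.2 The Lower Bound

Let each seed act alone, all in the same sample:

$$\lambda(T)=\mathbb E\,\Big|\bigcup_{t\in T}R_g(\{t\})\Big|,\qquad \lambda^*=\max_{|T|=k}\lambda(T).$$

To compare $\lambda$ with the bound in [1], we recall the graph $G_L$ from Section 4.2 and Fig. 5 of that paper. It retains the ordinary edges of $G$. Suppose $(H,v)$ is a hyperedge with $|H|\ge2$, and some set $W$ satisfies $(W,u)\in E$ for all $u\in H$. Then $G_L$ receives super nodes $h$ and $w$, representing $H$ and $W$, and edges $(w,h)$ and $(h,v)$. A node $s$ with an edge to every member of $W$ is joined to $w$. Only nodes of $V$ can be seeds, and only they are counted.

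Write $[x]$ for the set represented by $x$, with $[v]=\{v\}$ for $v\in V$. Every edge $(x,y)$ of $G_L$ then stands for a bundle of hyperedges

$$B(x,y)=\{([x],u):u\in[y]\}\subseteq E$$

and has probability $\prod_{e\in B(x,y)}P_e$. There are two ways to sample these edges.

- *As printed.* The IC model on $G_L$ makes the edges live independently. The spread is $\sigma_L$.
- *Corrected.* Draw a sample $g$ of $G$, and make $(x,y)$ live exactly when $B(x,y)\subseteq g$. Call the spread $\tilde\sigma_L$.

The two versions have the same graph and the same edge probabilities. They coincide when no hyperedge with $0<P_e<1$ belongs to two bundles.

**Theorem 4.2.** *For all $T\subseteq V$, we have $\tilde\sigma_L(T)\le\lambda(T)\le\sigma(T)$.*

**Proof.** If $B(x,y)\subseteq g$ and $[x]\subseteq R_g(\{t\})$, then $[y]\subseteq R_g(\{t\})$. Following a live path from $t$, we see that every node of $V$ reached from $t$ in $G_L$ lies in $R_g(\{t\})$. This gives the first inequality. The second holds because $R_g$ is monotone. □

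### 4.3 Properties of the Bounds

Independent sampling can give one uncertain hyperedge many chances to succeed. The next result shows that some correction is necessary. It is not used in the proof of the main theorem.

**Theorem 4.3.** *For every integer $r\ge2$ there is an instance with $k=1$ and $n=r^2+r+4$ such that*

$$\sigma(S^*)\le2r+4,\qquad \sigma_L(S_L^*)\ge r^2/2.$$

*Consequently, for each fixed $0<\epsilon<1-1/\mathrm e$ and all large $r$, no feasible seed set satisfies (1).*

**Proof.** The nodes are $s,w_1,w_2,a,u_1,\dots,u_r,v_1,\dots,v_{r^2}$. Put $W=\{w_1,w_2\}$. The hyperedge $(W,a)$ has probability $1/r$. The remaining hyperedges all have probability 1 and are

$$(s,w_1),\quad(s,w_2),\quad(W,u_i),\quad(\{a,u_i\},v_j)\qquad\text{for all } i,j.$$

A seed other than $s$ activates only itself. The seed $s$ always activates $w_1$, $w_2$ and all $u_i$. It activates $a$ and the $v_j$ exactly when $(W,a)$ is live. Hence

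$$\sigma(S^*)=3+r+\frac{1+r^2}{r}\le2r+4.$$

In $G_L$, the seed $s$ reaches every super node representing $W$ with probability 1. For each $v_j$ there are $r$ routes onward, one through a super node representing each $\{a,u_i\}$. Each route consists of an edge of probability $1/r$ and an edge of probability 1. The routes are edge-disjoint, so $v_j$ is reached with probability at least $1-(1-1/r)^r>1/2$. Thus $\sigma_L(\{s\})\ge r^2/2$.

Inequality (1) would now force

$$2r+4\ \ge\ \frac{1-\epsilon}{1+\epsilon}\Big(1-\frac1{\mathrm e}-\epsilon\Big)\frac{r^2}{2},$$

which is false for large $r$. □

For example, with $\epsilon=0.1$ and $r=12$, inequality (1) promises a spread above 31, while the optimum is below 28.

## 5 Sampling Algorithm

### 5.1 Influence Estimation

Fix $0<\epsilon,\delta<1$, and set

$$\eta=\epsilon/4,\qquad N=\lceil48\,n\,\epsilon^{-2}\ln(8n/\delta)\rceil.$$

Draw $N$ independent IC samples of each of $G$, $G_U$ and $G_L$. Define $\hat\sigma,\hat\lambda,\hat\sigma_U,\hat\sigma_L$ by replacing expectations with averages over these samples. The functions $\hat\sigma$ and $\hat\lambda$ use the same samples of $G$, and $\hat\lambda$ is needed only in the analysis.

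We use the Chernoff bound [13, Theorem 1.1] in the following form. If $Z$ is the average of $N$ independent variables in $[0,n]$, each with mean $\mu$, and $0<\eta<1$, then

$$\Pr\big[|Z-\mu|>\eta\mu\big]\le2\exp\big(-\eta^2N\mu/(3n)\big).$$

**Lemma 5.1.** *With probability at least $1-\delta$, every $f\in\{\sigma,\lambda,\sigma_U,\sigma_L\}$ and every $k$-set $T\subseteq V$ satisfy*

$$(1-\eta)f(T)\le\hat f(T)\le(1+\eta)f(T). \tag{2}$$

**Proof.** Seeds are counted, so $f(T)\ge k$. A given pair $(f,T)$ therefore fails with probability at most $2(\delta/(8n))^k\le\delta/(4n^k)$. There are at most $4n^k$ pairs. □

### 5.2 Sandwich Approximation Framework

**Algorithm 1. Sandwich Approximation with a Fixed Sample**

**Input:** $G$, $k$, $\epsilon$, $\delta$.
**Output:** A set $S$ of $k$ seeds.

1. Draw the samples described in Section 5.1.
2. Set $S_A=\mathrm{Greedy}(\hat\sigma)$, $S_U=\mathrm{Greedy}(\hat\sigma_U)$ and $S_L=\mathrm{Greedy}(\hat\sigma_L)$.
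3. Return a set $S\in\{S_A,S_U,S_L\}$ that maximizes $\hat\sigma$.

The algorithm evaluates $O(nkN)$ deterministic cascades, so it runs in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.

**Theorem 5.1.** *For every directed hypergraph $G$, every $1\le k\le n$ and all $0<\epsilon,\delta<1$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\sigma(S)\ \ge\ \Big(1-\frac1{\mathrm e}-\epsilon\Big)\max\left\{\lambda^*,\ \ \frac{\sigma(S_U)}{\sigma_U(S_U)}\,\sigma(S^*),\ \ \frac{\sigma(S_L)}{\sigma_L(S_L)}\,\sigma_L(S_L^*)\right\}. \tag{3}$$

**Proof.** Fix samples for which (2) holds, and let $T$ be any $k$-set. Put $\rho=(1-\eta)/(1+\eta)$. Since $1\ge\rho\ge1-\epsilon/2$,

$$\rho(1-1/\mathrm e)\ \ge\ \rho^2(1-1/\mathrm e)\ \ge\ 1-1/\mathrm e-\epsilon.$$

Apply Lemma 3.1 to a uniformly random member of the $N$ fixed samples of $G$. Then $f=\hat\sigma$ and $\ell=\hat\lambda$, so

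$$\hat\sigma(S)\ge\hat\sigma(S_A)\ge(1-1/\mathrm e)\,\hat\lambda(T).$$

By (2), $\sigma(S)\ge\rho(1-1/\mathrm e)\lambda(T)$. This gives the first term of (3).

For $X\in\{U,L\}$, apply the lemma in the same way to the samples of the ordinary graph $G_X$. Now $f=\ell=\hat\sigma_X$, so $\hat\sigma_X(S_X)\ge(1-1/\mathrm e)\hat\sigma_X(T)$. Also $\hat\sigma(S)\ge\hat\sigma(S_X)$ by Step 3. Using (2) on both inequalities, we obtain

$$\sigma(S)\ \ge\ \rho\,\sigma(S_X)\ \ge\ \rho^2\Big(1-\frac1{\mathrm e}\Big)\frac{\sigma(S_X)}{\sigma_X(S_X)}\,\sigma_X(T).$$

For the second term, take $X=U$ and $T=S^*$, and use Theorem 4.1. For the third, take $X=L$ and $T=S_L^*$. □

**Corollary 5.1.** *Let $0<\epsilon<1-1/\mathrm e$. On the event in Theorem 5.1, inequality (1) holds, even without the factor $(1-\epsilon)/(1+\epsilon)$, in each of the following forms.*

*(a) On every instance, it holds with $\max_{|T|=k}\tilde\sigma_L(T)$, or the larger value $\lambda^*$, in place of $\sigma_L(S_L^*)$.*

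*(b) It holds with the printed $\sigma_L$ whenever $\sigma_L(S_L)\le\sigma(S_L)$. In particular, it holds on every instance where $\sigma_L$ is a lower bound for $\sigma$.*

**Proof.** Part (a) follows from the first two terms of (3) and Theorem 4.2. Part (b) follows from the last two terms. □

The candidate $S_L$ is kept only to obtain (b). If $G_L$ and $S_L$ are deleted from the algorithm, the same proof gives the first two terms of (3), and hence all of (a).

Algorithm 1 has the same three candidates and the same final comparison as Algorithm 5 of [1], but its sampling is different. We prove nothing about the D-SSA stopping rule or its speed. As printed in Algorithm 2 of [1], the loop test is reversed, and the loop is never entered when $n\ge2$.

The guarantee does not depend on our choice of solver for the two ordinary graphs. Suppose any routine supplies $k$-sets $S_U$ and $S_L$ that are $(1-1/\mathrm e-\epsilon)$-approximate for $\sigma_U$ and $\sigma_L$. Under (2), we still have $\sigma(S)\ge\rho\,\sigma(S_X)$, and $\rho\ge(1-\epsilon)/(1+\epsilon)$. The first term of (3) is unaffected. Both parts of Corollary 5.1 then hold with exactly the constant in (1), once that routine's failure probabilities are added to $\delta$.

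## 6 Conclusion

The sandwich guarantee of [1] fails as printed, because its lower-bound graph resamples shared hyperedges. With the correlation restored, it holds on every instance with probability $1-\delta$, for the fixed-sample algorithm above. Its upper half follows from choosing one representative in each head. Its lower half follows from the greedy recursion applied directly to the non-submodular spread, so no lower-bound problem has to be solved.
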